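# η-Projections onto Nonconvex Sets: Sharp Constants for Smooth Plane Regions and a Parity Phenomenon for Solids of Revolution

Claude

*Autonomous unpublished manuscript*

**Abstract** Resolvent methods for mixed variational-like inequalities assume that the η-proximal map of an antisymmetric, strongly monotone, Lipschitz kernel η is defined everywhere. We ask which closed sets $K$ have an indicator with this property, and we seek the best ratio $\tau(K)$ of the two constants of η. In any Hilbert space, the resulting η-projections are exactly the Lipschitz retractions whose fibres are convex cones. For a smooth Jordan region, and for the solid obtained by rotating a symmetric one in a space of even dimension, an η-projection exists if and only if the backward turning $\beta$ of the boundary curve is less than $\pi$. In that case $\tau(K)=\sec(\beta/2)$, and $K$ is the preimage of a convex set under a strongly monotone Lipschitz map. Odd dimensions behave differently. An explicit flask-shaped solid in $R^d$, $d\ge2$, has an η-projection if and only if $d$ is odd, and it is then not such a preimage.

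**Keywords** variational-like inequalities; η-proximal maps; Lipschitz retractions; close-to-convex functions; skew fibrations.

**MR(2000) Subject Classification** 47J20; 47H09; 52A30; 30C45

## 1. Introduction

In a variational-like inequality the difference $y-x$ is replaced by a kernel $\eta(y,x)$, so that nonconvex data become possible. Lee, Ansari and Yao [2] showed that the η-proximal map is $\delta/\sigma$-Lipschitz, where $\delta$ and $\sigma$ are the Lipschitz and monotonicity constants of η. Fang [1] used this map to extend Noor's projection method for general variational inequalities [3]. Both [1] and [2] assume the range condition $R(I+\rho\partial_\eta\varphi)=H$. Sufficient conditions for it were given by Ding and Luo [4], and surjectivity for other nonmonotone classes is studied in [5].

These results do not say how nonconvex the data can be. Whenever $\varphi$ is an indicator in [1], its set is convex, while Noor's problem has feasible sets $g^{-1}(C)$ with $C$ convex. This leads to three questions. Which sets satisfy the range condition for some kernel? How large must $\delta/\sigma$ be? Does the kernel allow any set that Noor's change of variables does not?

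We first remove the kernel from the problem, in any Hilbert space (Theorem 4.1). We then answer all three questions for smooth Jordan regions (Theorem 4.2), and for the solids of revolution that they generate in even dimensions (Theorem 4.3). The best ratio is given by a formula, and no sets beyond Noor's appear. In odd dimensions projection rays can twist past each other and leave a cavity through an arbitrarily narrow neck (Theorem 4.4). This gives sets beyond Noor's in every dimension $d\ge3$, compact for odd $d$ and unbounded for even $d$ (Theorem 4.5).

Several tools are classical. Sunny nonexpansive retractions, whose ranges in Hilbert space are convex, are treated in [6]. Construction 3.2 is Kaplan's [7], combined with the Noshiro–Warschawski argument. Plane domains whose complements are unions of noncrossing rays were related to close-to-convex functions by Biernacki and Lewandowski; see Pommerenke [8] and Koepf [9] for the quantitative theory. Construction 3.3 uses the lines of the standard skew fibration of an odd-dimensional space [10, 11]. To our knowledge, the identification of the best $\delta/\sigma$ and the results in dimensions $d\ge3$ are new.

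## 2. Preliminaries

Let $H$ be a real Hilbert space, and let $\angle(u,v)$ denote the angle between nonzero vectors. A *kernel* with constants $0<\sigma\le\delta$ is a map $\eta:H\times H\to H$ such that
$$\eta(x,y)=-\eta(y,x),\qquad \langle\eta(x,y),x-y\rangle\ge\sigma\|x-y\|^2,\qquad \|\eta(x,y)\|\le\delta\|x-y\|.$$
As in [1, 2], continuity is not required. For $x\in\operatorname{dom}\varphi$, put
$$\partial_\eta\varphi(x)=\{u:\langle u,\eta(y,x)\rangle\le\varphi(y)-\varphi(x)\ \ \forall y\in H\}.$$
If $\varphi$ is the indicator of a nonempty closed set $K$, this is the convex cone
$$N_\eta(x)=\{u:\langle u,\eta(y,x)\rangle\le0\ \ \forall y\in K\},\qquad x\in K.$$
The corresponding problem is to find $x\in K$ with $\langle Tx,\eta(y,x)\rangle\ge0$ for all $y\in K$.

**Special cases**

(I) If $\eta(x,y)=x-y$ and $K$ is convex, we obtain the classical variational inequality. We write $N_K$ for the usual normal cone.

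(II) If $\eta(x,y)=g(x)-g(y)$ and $K=g^{-1}(C)$ with $C$ convex, we obtain Noor's problem, which is (2.4) in [1].

**Definition 2.1** *$K$ is admissible for η if every $z\in H$ belongs to $x+N_\eta(x)$ for some $x\in K$. The point $x=Pz$, unique by Lemma 2.1, is the η-projection of $z$. We call $K$ admissible if it is admissible for some kernel, and we let $\tau(K)$ be the infimum of $\delta/\sigma$ over these kernels.*

**Definition 2.2** *$K$ is reducible if $K=g^{-1}(C)$, where $C$ is nonempty, closed and convex, and $g:H\to H$ is strongly monotone and Lipschitz.*

A *smooth body* is the closure of a bounded open subset of $R^d$, $d\ge2$, with $C^\infty$ boundary. Its outer unit normal is denoted by $n$. A *smooth Jordan region* is a smooth body in $R^2=\mathbb C$ bounded by one closed curve.

**Definition 2.3** *Let $\gamma$ be a regular, $2\pi$-periodic, counterclockwise parametrization of the boundary of a smooth Jordan region $\Omega$. Write $n(\gamma(s))=e^{i\theta(s)}$ with $\theta$ continuous, so that $\theta(s+2\pi)=\theta(s)+2\pi$. The backward turning of $\Omega$ is*
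$$\beta(\Omega)=\max_{a\le b}\,(\theta(a)-\theta(b)).$$

We call $\Omega$ *symmetric* if it is invariant under conjugation. We then take $\gamma(-s)=\overline{\gamma(s)}$, $\operatorname{Im}\gamma>0$ on $(0,\pi)$, and $\theta$ odd. Thus $\theta(0)=0$ and $\theta(\pi)=\pi$.

For $\zeta\in\mathbb C$ and $v\in S^{d-2}$, put $[\zeta,v]=(\operatorname{Re}\zeta,(\operatorname{Im}\zeta)v)\in R\times R^{d-1}$. The solid of revolution of a symmetric $\Omega$ is the smooth body
$$\mathcal R_d(\Omega)=\{[\zeta,v]:\zeta\in\Omega,\ v\in S^{d-2}\}.$$
With $\lambda=(1+\langle v,v'\rangle)/2\in[0,1]$, direct expansion gives
$$\big\langle[a,v]-[b,v'],\,[a',v]-[b',v']\big\rangle=\lambda\langle a-b,a'-b'\rangle+(1-\lambda)\langle a-\overline{b},a'-\overline{b'}\rangle.\tag{2.1}$$

**Lemma 2.1** ([2]) *If $z\in x+\rho\partial_\eta\varphi(x)$ and $z'\in y+\rho\partial_\eta\varphi(y)$, where $\rho>0$, then*
$$\langle x-y,\eta(x,y)\rangle\le\langle z-z',\eta(x,y)\rangle.\tag{2.2}$$
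*In particular, $\|x-y\|\le(\delta/\sigma)\|z-z'\|$.*

**Proof** Add the two subgradient inequalities and use antisymmetry. □

**Lemma 2.2** *A reducible set $K=g^{-1}(C)$ is admissible for $\eta(x,y)=g(x)-g(y)$. Moreover, $Pz=g^{-1}(a)$, where $a\in C$ is the unique point with $z-g^{-1}(a)\in N_C(a)$.*

**Proof** The map $g$ is a bijection whose inverse is strongly monotone and Lipschitz. Hence $N_\eta(x)=N_C(g(x))$. The point $a$ solves a strongly monotone Lipschitz variational inequality on $C$, so it exists and is unique. □

The next lemma shows that restrictions on admissible sets also restrict real-valued $\varphi$.

**Lemma 2.3** *Let $\varphi:H\to R$ be continuous and bounded below. Suppose that $R(I+\rho\partial_\eta\varphi)=H$ for every $\rho>0$. If $c>\inf\varphi$, then $\{\varphi\le c\}$ is admissible for η.*

**Proof** Let $\varphi(z)>c$ and $x_\rho=(I+\rho\partial_\eta\varphi)^{-1}z$. Since $x_\rho+(\mu/\rho)(z-x_\rho)\in x_\rho+\mu\partial_\eta\varphi(x_\rho)$, Lemma 2.1 gives
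$$\|x_\mu-x_\rho\|\le(\delta/\sigma)\,|1-\mu/\rho|\,\|z-x_\rho\|.$$
So $x_\rho$ is continuous in $\rho$. For every $y$,
$$\rho(\varphi(x_\rho)-\varphi(y))\le\langle z-x_\rho,\eta(x_\rho,y)\rangle\le\delta\|z-y\|\|x_\rho-y\|-\sigma\|x_\rho-y\|^2.$$
Taking $y=z$ shows that $x_\rho\to z$ as $\rho\to0$. The right side is at most $\delta^2\|z-y\|^2/(4\sigma)$, so taking $\varphi(y)<c$ shows that $\varphi(x_\rho)<c$ for large $\rho$. Hence $\varphi(x_\rho)=c$ for some $\rho$. For this $\rho$, we have $\langle z-x_\rho,\eta(y,x_\rho)\rangle\le0$ whenever $\varphi(y)\le c$. □

**Lemma 2.4** *Let a smooth body $K\subset R^d$ be admissible for η, and put $\alpha_0=\arccos(\sigma/\delta)$. For every $\alpha>\alpha_0$ there is a homeomorphism $\nu:\partial K\to S^{d-1}$ with $\angle(\nu,n)\le\alpha$.*

**Proof** The complement of $K$ is partitioned into rays $\{x+tu:t>0\}$, where $x\in\partial K$, $u\in N_\eta(x)$ and $\|u\|=1$. For $y\in K\setminus\{x\}$ we have $\angle(\eta(y,x),y-x)\le\alpha_0$. Hence
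$$\angle(u,y-x)\ge\pi/2-\alpha_0.$$
Letting $y\to x$ along all inward directions gives $\angle(u,n(x))\le\alpha_0$. The displayed inequality also gives $\varrho(x+tu)\ge t\cos\alpha_0$, where $\varrho=\operatorname{dist}(\cdot,K)$.

Let $r>0$ be small. A point $z$ with $0<\varrho(z)\le r$ has a unique nearest point $x'\in\partial K$, and $\nabla\varrho(z)=n(x')$. If $z$ lies on the ray $x+tu$, then $\|x-x'\|\le(1+\delta/\sigma)r$. Therefore, uniformly as $r\to0$,
$$\angle(u,n(x'))\le\alpha_0+o(1)<\pi/2.\tag{2.3}$$
So $\varrho$ increases strictly along a ray wherever $\varrho\le r$. Every ray thus meets the surface $\{\varrho=r\}=\{x'+rn(x'):x'\in\partial K\}$ exactly once.

Every ray also meets the sphere $\|z\|=L$ exactly once if $L$ is large. Let $L\nu(x')$ be the point where the ray through $x'+rn(x')$ meets this sphere. Then $\nu$ is bijective. It is continuous because $P$ is, and hence it is a homeomorphism. As $L\to\infty$, the angle between $\nu(x')$ and the direction of the ray tends to zero uniformly. The conclusion follows from (2.3). □

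**Lemma 2.5** *Let $K$ be a smooth Jordan region $\Omega$, or let $K=\mathcal R_d(\Omega)$ with $\Omega$ symmetric and $d\ge4$ even. If a homeomorphism $\nu:\partial K\to S^{d-1}$ satisfies $\angle(\nu,n)\le\alpha<\pi/2$, then $\beta(\Omega)\le2\alpha$.*

**Proof** In the plane, write $\nu(\gamma(s))=e^{i\vartheta(s)}$ with $\vartheta$ continuous and $|\vartheta-\theta|\le\alpha$. Since $\nu$ is injective and $\vartheta(s+2\pi)=\vartheta(s)+2\pi$, the function $\vartheta$ is increasing. Hence $\theta(a)-\theta(b)\le2\alpha$ for $a\le b$.

Now let $d\ge4$. Put $p(s,v)=[e^{is},v]$, and denote the poles $s=0$ and $s=\pi$ by $p_+$ and $p_-$. Identify $\partial K$ with $S^{d-1}$ through $[\gamma(s),v]\mapsto p(s,v)$, $0\le s\le\pi$. Then
$$n(p(s,v))=p(\theta(s),v).$$
The map $n$ is homotopic to the identity, and the normalized segment from $n$ to $\nu$ stays within angle $\alpha$ of $n$. So $\nu$ is a homeomorphism of degree one.

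For $0<b<\pi$, let $U_b=\{p(s,v):0\le s<b\}$ and $\Gamma_b=\partial U_b$. If $q\notin\nu(\Gamma_b)$, then $\deg(\nu,U_b,q)$ is $1$ when $q\in\nu(U_b)$, and $0$ otherwise. If $\angle(q,n)>\alpha$ on $\Gamma_b$, this degree equals $\deg(n,U_b,q)$. To compute the latter we may replace $\theta$ on $[0,b]$ by $\theta(b)s/b$, since the linear homotopy fixes the boundary values. This gives two facts.

(A) If $\alpha<\theta(a)<\pi$, then $\nu(U_a)\supset U_{\theta(a)-\alpha}$.

(B) If $|\theta(b)|<\pi-\alpha$, then $p_-\notin\nu(\overline{U_b})$.

The parity of $d$ enters in a third fact.

(C) If $|\theta(b)|<\pi-\alpha$ and $p_+\notin\nu(\Gamma_b)$, then there are $v$ and $\psi\in(0,\pi)$ such that $\nu(p(b,v))=p(\psi,v)$ and $|\psi-\theta(b)|\le\alpha$.

To prove (C), let $V$ be the $R^{d-1}$-component of $\nu$. By (B), its only possible zero in $\overline{U_b}$ is $\nu^{-1}(p_+)$. Hence the self-map
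$$v\mapsto V(p(b,v))/\|V(p(b,v))\|$$
of $S^{d-2}$ has degree $\deg(\nu,U_b,p_+)\in\{0,1\}$. A self-map without fixed points is homotopic to the antipodal map, whose degree is $(-1)^{d-1}=-1$. So there is a fixed point $v$, which gives the equality in (C). Since $|\psi-\theta(b)|<2\pi-\alpha$, the bound $\angle(\nu,n)\le\alpha$ gives the inequality.

We claim that
$$-\alpha\le\theta\le\pi+\alpha\quad\text{on }[0,\pi].\tag{2.4}$$
If the lower bound fails, choose $b$ with $-\pi/2<\theta(b)<-\alpha$. Then $p_+\notin\nu(\Gamma_b)$, and (C) gives $0<\psi\le\theta(b)+\alpha<0$, which is impossible. The upper bound follows by exchanging the poles, which replaces $\theta(s)$ by $\pi-\theta(\pi-s)$.

Suppose next that $0\le a<b\le\pi$ and $\theta(a)-\theta(b)>2\alpha$. By (2.4), we have $0<a<b<\pi$, $\theta(a)>\alpha$ and $|\theta(b)|<\pi-\alpha$. We may also assume $\theta(a)<\pi$. Indeed, suppose $\theta(a)\ge\pi$. If $\theta(b)>0$, exchange the poles. If $\theta(b)\le0$, move $a$ to a point of $(a,b)$ where $2\alpha<\theta<\pi$.

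By (A) and injectivity, $\nu(\Gamma_b)$ misses $U_{\theta(a)-\alpha}$. Now (C) gives $\theta(a)-\alpha\le\psi\le\theta(b)+\alpha$, a contradiction.

By symmetry, $\theta(a)-\theta(b)\le2\alpha$ whenever $a\le b$ lie in one interval $[k\pi,(k+1)\pi]$. In the remaining case $a\le k\pi\le b$ for some integer $k$. Then (2.4) and symmetry give $\theta(a)\le k\pi+\alpha$ and $\theta(b)\ge k\pi-\alpha$. □

**Lemma 2.6** *Let $g:R^d\to R^d$ be continuous and monotone. Let $f:R^d\to R$ be convex, zero on a nonempty closed convex set $C$, and positive and $C^1$ outside $C$. Put $K=g^{-1}(C)$ and $u=\nabla f\circ g$ on $R^d\setminus K$. Then:*

*(i) the ray $\{z+tu(z):t\ge0\}$ misses $K$ for each $z\notin K$;*

*(ii) the outward flux of $u$ through the boundary of any compact convex body disjoint from $K$ is nonnegative.*

**Proof** Convexity and monotonicity give
$$f(g(z+tu(z)))\ge f(g(z))+\langle u(z),g(z+tu(z))-g(z)\rangle\ge f(g(z))>0,$$
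which proves (i).

Let $f_k$ and $g_k$ be mollifications of $f$ and $g$. The matrices $\nabla^2f_k$ and $Dg_k+Dg_k^{T}$ are positive semidefinite. Therefore
$$\operatorname{div}(\nabla f_k\circ g_k)=\operatorname{tr}\big((\nabla^2f_k\circ g_k)\,Dg_k\big)\ge0.$$
These fields converge to $u$ uniformly on compact sets disjoint from $K$. The divergence theorem gives (ii). □

## 3. Constructions

The first construction recovers a kernel from a retraction.

**Construction 3.1** Let $P$ be a $\lambda$-Lipschitz retraction of $H$ onto $K$, where $\lambda\ge1$. Suppose that each $N(x)=P^{-1}(x)-x$ is a convex cone. For distinct $x,y\in K$, let $m(x,y)$ be the element of least norm in the closure of the convex set
$$D(x,y)=(x+N(x))-(y+N(y)).$$
The Lipschitz condition gives $\|m(x,y)\|\ge\|x-y\|/\lambda$. Define
$$\eta(x,y)=\|x-y\|\,\frac{m(x,y)}{\|m(x,y)\|}.$$
For all other pairs, put $\eta(x,y)=x-y$.

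**Lemma 3.1** *This η is a kernel with $\delta=1$ and $\sigma=1/\lambda$. The set $K$ is admissible for η, and its η-projection is $P$.*

**Proof** Antisymmetry follows from $D(y,x)=-D(x,y)$. Writing $m=m(x,y)$, we have
$$\langle m,x-y+u-u'\rangle\ge\|m\|^2\qquad(u\in N(x),\ u'\in N(y)).$$
Taking $u=u'=0$ gives $\langle\eta(x,y),x-y\rangle\ge\|x-y\|^2/\lambda$. Taking $u'=0$ and replacing $u$ by large multiples gives $\langle m,u\rangle\ge0$. Thus $N(x)\subset N_\eta(x)$, and so $z\in Pz+N_\eta(Pz)$ for every $z$. □

The second construction produces a convex model of a plane region.

**Construction 3.2** Let $\Omega$ be a smooth Jordan region with $\beta=\beta(\Omega)<2\alpha<\pi$. Let $f$ be a Riemann map from the unit disc onto its interior. By the Kellogg–Warschawski theorem [12, Chapter 3], $f$ is smooth on the closed disc and $f'$ has no zeros there. Using $\gamma(s)=f(e^{is})$, we have
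$$\theta(s)=s+\operatorname{Im}\log f'(e^{is}).$$
The function $\max_{t\le s}\theta(t)-\beta/2$ is nondecreasing and lies within $\beta/2$ of $\theta(s)$. Mollify it, and take a convex combination with $s$, giving $s$ a small weight. We obtain a smooth $\vartheta$ with
$$\vartheta'>0,\qquad\vartheta(s+2\pi)=\vartheta(s)+2\pi,\qquad|\vartheta-\theta|<\alpha.$$
Let $q$ be holomorphic in the disc and smooth on its closure, with $\operatorname{Im}q(e^{is})=\vartheta(s)-s$. Put $G(z)=\int_0^ze^{q}$, and let $C$ be the image of the closed disc under $G$.

**Lemma 3.2** *The set $C$ is convex, and $F=f\circ G^{-1}$ is a strongly monotone Lipschitz bijection of $C$ onto $\Omega$. It satisfies*
$$\angle(F(a)-F(b),a-b)\le\alpha\qquad(a\ne b).\tag{3.1}$$
*If $\Omega$ is symmetric, we can arrange that $C$ is symmetric and $F$ commutes with conjugation.*

**Proof** The closed curve $G(e^{is})$ has tangent direction $ie^{i\vartheta(s)}$, which turns strictly monotonically through $2\pi$. It is therefore a convex Jordan curve. By the argument principle, $G$ maps the closed disc bijectively onto the region that it bounds.

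The harmonic function $\operatorname{Im}(\log f'-q)$ has boundary values $\theta-\vartheta$. So the values of $F'$ lie in a compact subset of the sector $\{\zeta\ne0:|\arg\zeta|<\alpha\}$. Strong monotonicity, the Lipschitz property and (3.1) now follow from
$$F(a)-F(b)=(a-b)\int_0^1F'(b+t(a-b))\,dt.$$

In the symmetric case, take $f(0)$ real and $f'(0)>0$, and replace $\vartheta(s)$ by $(\vartheta(s)-\vartheta(-s))/2$. Then $f$, $q$ and $G$ commute with conjugation. □

The third construction is a limaçon whose double point is opened into a neck.

**Construction 3.3** Fix $0<\varepsilon\le1/50$. Put
$$h(\psi)=1-2\cos\psi,\qquad\chi(\psi,t)=t\cos\psi+i\sqrt{t^2+\varepsilon^2}\,\sin\psi.$$
Let $\Lambda_\varepsilon$ be the region bounded by $\gamma(\psi)=\chi(\psi,h(\psi))$. We call $\mathcal R_d(\Lambda_\varepsilon)$ the *flask*. The inner loop of the limaçon becomes its cavity, and the neck has radius at most $\varepsilon$.

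**Lemma 3.3** *$\Lambda_\varepsilon$ is a symmetric smooth Jordan region, and $\beta(\Lambda_\varepsilon)>\pi$. The map $\chi$ is a bijection from*
$$A=\{(\psi,t):0\le\psi\le\pi,\ t\ge h(\psi)\}$$
*onto $\{\operatorname{Im}\zeta\ge0\}\setminus\operatorname{int}\Lambda_\varepsilon$.*

**Proof** Writing $t=\varepsilon\sinh\mu$, we have $\chi=\varepsilon\sinh(\mu+i\psi)$. Thus $\chi$ is an open map of $[0,\pi]\times R$ onto the closed upper half-plane. It identifies exactly the pairs $(\psi,t)$ and $(\pi-\psi,-t)$, and its only critical point is $(\pi/2,0)$.

This involution exchanges $A$ with the disjoint set $\{t\le h(\psi)-2\}$. Hence $\chi$ is injective and regular on $A$, and $\gamma$ is a regular simple closed curve, symmetric about the real axis. The images of $\{t>h\}$ and $\{h-2<t<h\}$ are disjoint relatively open sets that cover the half-plane minus the curve. The first is connected and unbounded, and the second is bounded. This proves the assertion about $\chi(A)$.

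Since $\gamma(0)=-1$ and $\gamma(\pi)=-3$, the curve is counterclockwise and $\gamma'=i|\gamma'|e^{i\theta}$. On $(0,\pi/3]$,
$$\operatorname{Re}\gamma'=\sin\psi\,(4\cos\psi-1)>0,$$
so $-\pi<\theta<0$ there. Also,
$$\operatorname{Im}\gamma(\pi/4)>1/4>\varepsilon\sqrt3/2=\operatorname{Im}\gamma(\pi/3).$$
Hence $\cos\theta(\psi_0)<0$ for some $\psi_0\in(\pi/4,\pi/3)$. It follows that $\theta(-\psi_0)-\theta(\psi_0)>\pi$. □

## 4. Main results

We begin with a converse of Lemma 2.1 for indicators.

**Theorem 4.1** *Let $K$ be a nonempty closed subset of a real Hilbert space $H$, and let $\lambda\ge1$. For a map $P:H\to K$, the following are equivalent:*

*(i) $K$ is admissible for a kernel with $\delta/\sigma\le\lambda$, and $P$ is its η-projection;*

*(ii) $P$ is a $\lambda$-Lipschitz retraction onto $K$, and $P^{-1}(x)-x$ is a convex cone for every $x\in K$.*

**Proof** Under (i), we have $P^{-1}(x)-x=N_\eta(x)$, and Lemma 2.1 gives the Lipschitz bound. The converse is Lemma 3.1. □

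**Theorem 4.2** *For a smooth Jordan region $\Omega$, the following are equivalent:*

*(i) $\Omega$ is admissible;*

*(ii) $\beta(\Omega)<\pi$;*

*(iii) $\Omega$ is reducible.*

*When they hold, $\tau(\Omega)=\sec(\beta(\Omega)/2)$.*

**Proof** If $\Omega$ is admissible for η, Lemmas 2.4 and 2.5 give
$$\beta(\Omega)\le2\arccos(\sigma/\delta)<\pi.$$
This proves (i)⇒(ii) and the lower bound for $\tau$. Lemma 2.2 gives (iii)⇒(i).

Assume (ii). Choose $\alpha\in(\beta(\Omega)/2,\pi/2)$, and take $F:C\to\Omega$ from Lemma 3.2. For small $c>0$, the map $I-cF$ is a strict contraction on $C$. By Kirszbraun's theorem [13], it extends to a map $\Phi$ of the whole space with the same Lipschitz constant. Then $(I-\Phi)/c$ is a strongly monotone Lipschitz bijection extending $F$. Its inverse $g$ is strongly monotone and Lipschitz, and $\Omega=g^{-1}(C)$. This proves (iii).

Let $P$ be the projection given by Lemma 2.2. If $Pz=F(a)$ and $Pz'=F(b)$, then (2.2) and (3.1) yield
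$$\cos\alpha\,\|Pz-Pz'\|\,\|a-b\|\le\langle F(a)-F(b),a-b\rangle\le\|z-z'\|\,\|a-b\|.$$
So $P$ is $\sec\alpha$-Lipschitz. Its fibres are translates of convex cones, and Theorem 4.1 gives $\tau(\Omega)\le\sec\alpha$. Let $\alpha$ decrease to $\beta(\Omega)/2$. □

**Remark 4.1** By Lemma 2.4, an admissible smooth body in the plane must be a Jordan region. Theorem 4.2 therefore classifies all admissible smooth plane bodies. In the terminology of [8, 9], $\beta(\Omega)/\pi$ is the order of close-to-convexity of the Riemann map.

**Example 4.1** Suppose that $\partial\Omega$ has negative curvature on a single arc, along which the normal turns through $2\pi/3$. Then $\tau(\Omega)=2$. Theorem 4.1 of [1] requires $\xi<1/(1+\delta/\sigma)$, where $\xi$ bounds the Lipschitz constant of $I-g$ for the operator $g$ of that theorem. For the indicator of $\Omega$, some kernel meets this requirement and the range condition if and only if $\xi<1/3$.

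**Theorem 4.3** *Let $\Omega$ be a symmetric smooth Jordan region, and let $K=\mathcal R_d(\Omega)$ with $d\ge4$ even. Then $K$ is admissible if and only if $\beta(\Omega)<\pi$. In that case $K$ is reducible and*
$$\tau(K)=\sec(\beta(\Omega)/2).$$

**Proof** Necessity and the lower bound follow from Lemmas 2.4 and 2.5.

Suppose that $\beta(\Omega)<2\alpha<\pi$, and take symmetric $C$ and $F$ from Lemma 3.2. The set $\widehat C=\mathcal R_d(C)$ is convex. Define $\widehat F[a,v]=[F(a),v]$. This is well defined because $F$ commutes with conjugation. By (2.1), $\widehat F$ is a strongly monotone Lipschitz map of $\widehat C$ onto $K$. The extension argument in Theorem 4.2 shows that $K$ is reducible.

Let $P$ and $\widehat P$ be the projections onto $\Omega$ and $K$ given by Lemma 2.2. By uniqueness, $P$ commutes with conjugation. If $u\in N_C(a)$ and $b\in C$, then (2.1) gives
$$\langle[a,v]-[b,v'],[u,v]\rangle=\lambda\langle a-b,u\rangle+(1-\lambda)\langle a-\overline b,u\rangle\ge0.$$
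Hence $[u,v]\in N_{\widehat C}([a,v])$, and Lemma 2.2 yields $\widehat P[z,v]=[Pz,v]$. Using (2.1) again,
$$\begin{aligned}\|\widehat P[z,v]-\widehat P[z',v']\|^2&=\lambda|Pz-Pz'|^2+(1-\lambda)|Pz-P\overline{z'}|^2\\&\le\sec^2\alpha\,\|[z,v]-[z',v']\|^2.\end{aligned}$$
Theorem 4.1 gives $\tau(K)\le\sec\alpha$. Let $\alpha$ decrease to $\beta(\Omega)/2$. □

The restriction to even dimensions cannot be removed.

**Theorem 4.4** *Let $d\ge2$ and $0<\varepsilon\le1/50$. The flask $K=\mathcal R_d(\Lambda_\varepsilon)$ is admissible if and only if $d$ is odd. For odd $d$, we have $\tau(K)\le24/\varepsilon$.*

**Proof** For even $d$, apply Lemma 3.3 and Theorems 4.2 and 4.3.

Let $d=2k+1$. Identify $R^d$ with $R\times\mathbb C^k$, and put $J(s,w)=(0,iw)$. For $p=[e^{i\psi},v]\in S^{d-1}$, write $h(p)=1-2p_1=h(\psi)$. Define
$$E(p,t)=tp+\varepsilon Jp,\qquad t\ge h(p).$$
Then
$$E(p,t)=\big(t\cos\psi,\ (t+i\varepsilon)\sin\psi\,v\big)=\Big[\chi(\psi,t),\ \frac{t+i\varepsilon}{\sqrt{t^2+\varepsilon^2}}\,v\Big].$$
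By Lemma 3.3, $E$ is a bijection onto $R^d\setminus\operatorname{int}K$. Moreover, $X(p)=E(p,h(p))$ parametrizes $\partial K$.

Let $\Pi$ be the orthogonal projection onto $p^\perp$. The operator $\Pi J$ is skew on $p^\perp$. On the plane spanned by $(-\sin\psi,\cos\psi\,v)$ and $(0,iv)$, it is $\cos\psi$ times a rotation. On the orthogonal complement of this plane in $p^\perp$, it is an isometry. Therefore, for $\xi\in p^\perp$ and $t'\in R$,
$$\|DE(\xi,t')\|^2\ge\|t\xi+\varepsilon\Pi J\xi\|^2\ge(t^2+\varepsilon^2\cos^2\psi)\|\xi\|^2\ge\frac{\varepsilon^2}{16}\|\xi\|^2.\tag{4.1}$$
The last step uses the fact that $\cos\psi\le1/4$ implies $t\ge1/2$. Since also $DE(0,t')=t'p$, the map $E$ is a diffeomorphism.

Define $P(E(p,t))=X(p)$, and let $P$ be the identity on $K$. This is a continuous retraction. Each fibre is a single point or a closed ray issuing from its image point. We have
$$\|DX(\xi)\|=\|h(p)\xi+\varepsilon J\xi-2\xi_1p\|\le6\|\xi\|.$$
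By (4.1), $\|DP\|\le24/\varepsilon$ outside $K$. Integrate along a segment, splitting it at its first and last points in $K$ if there are any. This shows that $P$ is $24/\varepsilon$-Lipschitz, and Theorem 4.1 applies. □

**Remark 4.2** At the cost of a larger ratio, the kernel of the flask can be chosen continuous. Put $\lambda=24/\varepsilon$, let $p(x)=X^{-1}(x)$ on $\partial K$, and let $p(x)=0$ on $\operatorname{int}K$. For each pair $x\ne y$ there is a vector $w$ such that
$$\|w\|<2,\qquad\langle w,x-y\rangle>\|x-y\|/(2\lambda),$$
and such that, when $x,y\in K$,
$$\langle w,p(x)\rangle>0\ \text{ if }x\in\partial K,\qquad\langle w,p(y)\rangle<0\ \text{ if }y\in\partial K.$$
Indeed, take $\eta(x,y)/\|x-y\|$ from Construction 3.1 and, for $x,y\in K$, add a small positive multiple of $p(x)-p(y)$. The same $w$ works for all nearby pairs. A partition of unity gives a smooth choice $w(x,y)$ off the diagonal. Then $\|x-y\|(w(x,y)-w(y,x))/2$, extended by zero, is a continuous kernel with the same projection.

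Finally, we show that the flask lies outside Noor's setting.

**Theorem 4.5** *Let $m\ge3$ be odd, let $0<\varepsilon\le1/50$, and put $K=\mathcal R_m(\Lambda_\varepsilon)$.*

*(i) $K$ is not the preimage of a closed convex set under any continuous monotone map of $R^m$.*

*(ii) $K\times R$ is admissible in $R^{m+1}$, but it is not reducible.*

*Consequently, for every $d\ge3$, the space $R^d$ contains an admissible set that is not reducible.*

**Proof** Let $B\subset R^m$ be the closed ball with centre $(-1/2,0)$ and radius $1/10$. For $z\in B$, we have $2/5\le\|z\|\le3/5$ and $|z_1|/\|z\|>9/10$. Write $z=[\chi(\psi,t),v]$ with $0\le\psi\le\pi$ and $t<0$. Since
$$\|z\|^2=t^2+\varepsilon^2\sin^2\psi,\tag{4.2}$$
we obtain $|t|\le\|z\|$ and $\cos\psi=|z_1|/|t|>9/10$. Thus $h(\psi)<-4/5<t<0$. So $B$ misses $K$, and the coordinate $t$ of $E^{-1}$ is negative on $B$.

Suppose that a ray from $z\in B$ with unit direction $u$ misses $K$. Along this ray the coordinate $t$ is continuous and at least $-1$. By (4.2) it tends to $+\infty$, so it vanishes at some point. That point has norm at most $\varepsilon$. Hence
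$$\Big\|u+\frac z{\|z\|}\Big\|\le\frac{2\varepsilon}{\|z\|}\le5\varepsilon.$$
Now $\operatorname{div}(z/\|z\|)=(m-1)/\|z\|\ge5(m-1)/3$ on $B$, and the area of $\partial B$ is $10m\operatorname{vol}B$. Therefore any continuous unit field on $\partial B$ whose rays miss $K$ has outward flux at most
$$\Big(50m\varepsilon-\frac{5(m-1)}3\Big)\operatorname{vol}B\le-\frac13\operatorname{vol}B.\tag{4.3}$$

(i) Suppose that $K=g^{-1}(C)$, and apply Lemma 2.6 with $f=\operatorname{dist}(\cdot,C)$. The resulting field has unit length, its rays miss $K$, and its flux through $\partial B$ is nonnegative. This contradicts (4.3).

(ii) The retraction $(z,s)\mapsto(Pz,s)$ shows, by Theorem 4.1, that $K\times R$ is admissible.

Suppose that $K\times R=g^{-1}(C)$ with $g$ strongly monotone and Lipschitz. Then $g$ is bijective and $C=g(K\times R)$. Let $e$ be the last coordinate vector. There are constants $c_1,c_2>0$ such that, for $x\in K$ and $s\in R$,
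$$\operatorname{sign}(s)\,\langle g(x,s),e\rangle\ge c_1|s|-c_2,\qquad\|g(x,s)\|\le c_2(1+|s|).$$
So the sections of $C$ orthogonal to $e$ are bounded. Also, $C$ has recession directions $w_\pm$ with $\langle w_\pm,e\rangle=\pm1$. Their sum is a recession direction orthogonal to $e$, and hence is zero. Thus
$$C=(C_0\times\{0\})+R\,(w,1)$$
for some $w\in R^m$ and some compact convex $C_0\subset R^m$.

Apply Lemma 2.6 with $f(y,s)=\operatorname{dist}(y-sw,C_0)$. The resulting field has the form $(u,-\langle u,w\rangle)$ with $\|u\|=1$. Its rays miss $K\times R$, so their projections to $R^m$ miss $K$. By (4.3), its flux through the boundary of $B\times[-L,L]$ is at most
$$\Big(-\frac{2L}3+2\|w\|\Big)\operatorname{vol}B.$$
This is negative for large $L$, contrary to Lemma 2.6(ii). □

**Remark 4.3** For nonsmooth sets and general bodies in $R^d$, $d\ge3$, the only necessary and sufficient condition obtained here is Theorem 4.1. In particular, we do not have a formula for $\tau$ on solids of revolution of odd dimension.
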